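\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\rightarrow}}
\newcommand{\diag}{\operatorname{diag}}

\title{Hypoelliptic diffusions: a short proof of consistency and\\ asymptotic normality from complete observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a hypoelliptic diffusion observed $n$ times with step $\Delta$, the contrast estimators of Ditlevsen and Samson are asymptotically normal at three different rates, $\sqrt{n\Delta}$, $\sqrt n$ and $\sqrt{n/\Delta}$. We give a short proof that treats all coordinates and all rates together. A scalar identity puts the contrast in the form $h^TJ_nh-2h^TZ_n$, where $h$ is the rescaled parameter, $J_n$ is an ergodic average and $Z_n$ is nearly a martingale. The limit law follows by completing the square, and the contrast is never differentiated. The proof covers any number of rough coordinates, needs no special form of the drift of the smooth coordinate, and gives the joint limit law.
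\end{abstract}

\section{Introduction}

In many models from mechanics and neuroscience, noise enters only some of the equations and reaches the remaining one through the drift. We consider hypoelliptic systems of the form
\begin{equation}\label{model}
\left\{\begin{array}{lcl}
dV_t&=&a(V_t,U_t;\psi)\,dt\\
dU_t&=&A(V_t,U_t;\varphi)\,dt+\Gamma(V_t,U_t;\sigma)\,dW_t,
\end{array}\right.
\end{equation}
with a \emph{smooth} coordinate $V_t\in\R$ and \emph{rough} coordinates $U_t\in\R^p$, all observed at times $t_i=i\Delta$, $i=0,\ldots,n$. Two time scales are present. For integrated Brownian motion, $dV_t=U_tdt$, $dU_t=dW_t$, the one-step prediction errors of $U$ and $V$ are
\[
\int_0^\Delta dW_t\qquad\mbox{and}\qquad\int_0^\Delta(\Delta-t)\,dW_t,
\]
with variances $\Delta$ and $\Delta^3/3$.

Estimation when $a(v,u)=u$ was studied by \citet{PSW} and \citet{ST}. \citet{DS} allow $a$ to contain a parameter, and introduce one contrast for $\psi$ and one for $(\varphi,\sigma)$. Their main result (Propositions 2--3 and Theorems 1--2; numbers refer to the arXiv text) is that the estimators of $\varphi$, $\sigma$ and $\psi$ are consistent and asymptotically normal at rates $\sqrt{n\Delta}$, $\sqrt n$ and $\sqrt{n/\Delta}$. The proof adapts that of \citet{Kessler} and is written for $p=1$. It passes through eight lemmas, which contain four central limit theorems, and then expands the two scores and finds the limits of the two Hessians. For $\psi$ it assumes that $a$ has one of two special forms.

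Later work concerns other estimators. \citet{Mel} and \citet{GY20} use a joint Gaussian approximation of all coordinates, the latter obtaining smaller asymptotic variances, and \citet{IB} relax the condition on the step size. \citet{GY24} and \citet{UYY} prove convergence of moments by quasi-likelihood analysis. That method rests on a large deviation inequality, and its simplified form is applied to one rate at a time \citep[Remark 2.1]{Yos}. These results go further in their own directions, at the price of longer proofs, and we do not reprove them. Nor do we discuss the algorithm for partial observations in \citet{DS}.

Here we prove the result of \citet{DS} by one argument for all parameters. The two contrasts add up to a sum of scalar Gaussian terms, and the increment of each term between the true parameter and any other has the form
\begin{equation}\label{scalar}
w(z-\mu)^2-\log w-z^2=\{w\mu^2-2w\mu z\}+\{w-1-\log w+(w-1)(z^2-1)\}.
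\end{equation}
Here $z$ is a standardized residual, $\mu$ a shift in mean and $w$ a ratio of variances. The noise enters only through $z$ and $z^2-1$, and it does so in the same way for smooth and rough coordinates. Consistency can be read off from \eqref{scalar}. Since $\mu$ and $w-1$ vanish at the true parameter, the rescaled parameter can be factored out of \eqref{scalar} exactly. This replaces the analysis of the Hessians. Apart from the moment bounds for $z$, we need one technical lemma and one application of the martingale central limit theorem.

The contribution is this reduction; the tools are known. The It\^o representation of the residuals is close to that in \citet[Section 3]{GY20}, and the use of Sobolev's embedding to bound martingales uniformly in a parameter is taken from the same literature \citep[Remark 2.2]{Yos}. Separating a contrast by orders of magnitude to prove consistency is as in \citet{Kessler} and \citet{Rad}. The final comparison with the minimizer of a quadratic is a classical device \citep[Section VII.1]{Pol}, also found in \citet[Theorem 5.23]{vdV}.

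Section \ref{sec:models} gives the assumptions, Section \ref{sec:scheme} the moment bounds, and Section \ref{sec:complete} the estimators and the results. All proofs are in the Supplementary material, Section \ref{sec:proofs}.

\section{Models}\label{sec:models}

Let $X_t=(V_t,U_t^T)^T$ be a solution of \eqref{model} with values in an open set $\mathcal X\subset\R^{p+1}$, where $W$ is a $p$-dimensional $(\cF_t)$-Brownian motion and $\Gamma=\diag(\Gamma_1,\ldots,\Gamma_p)$. We order the parameter blocks from the slowest rate to the fastest,
\[
\theta=(\theta^1,\theta^2,\theta^3)=(\varphi,\sigma,\psi)\in\Theta=\Theta_1\times\Theta_2\times\Theta_3\subset\R^d .
\]
The set $\Theta$ is compact and contains the true value $\theta_0=(\varphi_0,\sigma_0,\psi_0)$. Throughout, $\Delta=\Delta_n\le1$, $\Delta\to0$ and $n\Delta\to\infty$.

\subsection{Notation}

Coordinates are numbered $j=0,\ldots,p$, with $j=0$ for the smooth one. The drift $b$ thus has $b_0=a$ and $b_j=A_j$ for $j\ge1$. We write $X_i=X_{t_i}$ and $\E_i=\E(\cdot\,|\cF_{t_i})$. Sums over $i$ run from $0$ to $n-1$. Derivatives $\partial$ are row vectors or Jacobian matrices, and $\nabla$ is the column gradient in $\theta$. The generator is $L_\theta f=(\partial_xf)\,b+\frac12\sum_{j\ge1}\Gamma_j^2\partial^2_{u_j}f$. The noise reaching each coordinate is described by the row vectors
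\[
g_0(x;\theta)=\tfrac1{\sqrt3}\,\partial_ua(x;\psi)\,\Gamma(x;\sigma_0),\qquad
g_j(x;\theta)=j\mbox{th row of }\Gamma(x;\sigma)\quad(j\ge1),
\]
and we put $s_j=|g_j|^2$. A function has \emph{polynomial growth} if it is bounded in norm by $C(1+|x|)^C$, with $C$ independent of $\theta$.

Let $\|\cdot\|_q$ be the $L^q$ norm. For random variables, $Y=\cO(\alpha_n)$ means that $\|Y\|_q\le C_q\alpha_n$ for every $q<\infty$, with $C_q$ independent of $n$ and of the time indices. Such bounds can be multiplied, by H\"older's inequality, and are preserved by $\E_i$.

\subsection{Hypoellipticity and regularity}

We make the following assumptions, the first two for $\theta$ in a neighbourhood of $\Theta$.
\begin{itemize}
\item[{\bf (C1)}] Each $s_j$ is positive, and $1/s_j$ has polynomial growth.
\item[{\bf (C2)}] For $l\le2$, the derivatives $\partial_x^k\partial_\theta^lb$, $k\le4$, and $\partial_x^k\partial_\theta^l\Gamma$, $k\le2$, are continuous and have polynomial growth.
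\item[{\bf (C3)}] $\sup_t\|X_t\|_q<\infty$ for every $q<\infty$. There is a probability $\nu$ with moments of all orders such that $T^{-1}\int_0^Tf(X_t)dt\toP\nu(f)=\int f\,d\nu$ as $T\to\infty$, for every continuous $f$ of polynomial growth.
\item[{\bf (C4)}] If $A(\cdot;\varphi)=A(\cdot;\varphi_0)$ $\nu$-a.e., then $\varphi=\varphi_0$. Likewise, $\Gamma\Gamma^T$ identifies $\sigma_0$ and $a$ identifies $\psi_0$.
\end{itemize}
Positivity of $s_0$ is the hypoellipticity condition of \citet{DS}. The rest spells out the usual setting in which they work. Their technical lemmas require polynomial growth and rely on the framework of \citet{Kessler}, their moment expansion applies the generator twice to the drift, and their consistency proofs use compactness and identifiability.

\subsection{Examples}

The harmonic oscillator and the FitzHugh--Nagumo model have polynomial drift, and $\Gamma$ and $\partial_ua$ are non-zero and independent of $x$. They therefore satisfy (C1)--(C2) on compact sets of admissible parameters. The square root coefficients of the synaptic-conductance model simulated in \citet{DS} violate polynomial growth, both here and in the lemmas of that paper.

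\section{Discretization scheme}\label{sec:scheme}

The mean of one step of the strong order 1.5 scheme is $x+\Delta B(x;\theta)$, where $B=b+\frac\Delta2L_\theta b$. In the results of \citet{DS}, each contrast is minimized with the parameters of the other held at their true values. We therefore set
\[
\begin{array}{lll}
m_0(x;\theta)=B_0(x;\varphi_0,\sigma_0,\psi),\quad&\kappa_0=\Delta^{-1/2},\quad&\\[1mm]
m_j(x;\theta)=B_j(x;\varphi,\sigma,\psi_0),&\kappa_j=\Delta^{1/2}&(j\ge1).
\end{array}
\]
The factors $\kappa_j$ carry the two time scales. The standardized residuals
\[
z_{ij}=\kappa_j\,\frac{\Delta^{-1}(X^j_{i+1}-X^j_i)-m_j(X_i;\theta_0)}{s_j(X_i;\theta_0)^{1/2}}
\]
satisfy the same bounds for every coordinate.

\begin{prop}[Moment bounds]\label{prop:moments}
Under (C1)--(C3), for $j=0,\ldots,p$,
\[
\E_iz_{ij}=\cO(\Delta),\qquad\E_i(z_{ij}^2-1)=\cO(\Delta),\qquad z_{ij}=\xi_{ij}+\cO(\Delta^{1/2}).
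\]
Given $\cF_{t_i}$, the vector $(\xi_{i0},\ldots,\xi_{ip})$ is centred Gaussian with unit variances, and $\xi_{i1},\ldots,\xi_{ip}$ are independent. For $j\ge1$, $\E_i(\xi_{i0}\xi_{ij})=c_j(X_i;\theta_0)$, where $c_j=\frac12(s_j/s_0)^{1/2}\partial_{u_j}a$.
\end{prop}

\section{Complete observations}\label{sec:complete}

\subsection{Contrast estimator}

\begin{definition}
For $j=0,\ldots,p$, let
\[
\ell_{n,j}(\theta)=\sum_i\left\{\kappa_j^2\,\frac{\big(\Delta^{-1}(X^j_{i+1}-X^j_i)-m_j(X_i;\theta)\big)^2}{s_j(X_i;\theta)}+\log s_j(X_i;\theta)\right\}.
\]
The estimator $\hat\psi_n$ is any measurable minimizer of $\ell_{n,0}$ over $\Theta_3$, and $(\hat\varphi_n,\hat\sigma_n)$ is any measurable minimizer of $\sum_{j\ge1}\ell_{n,j}$ over $\Theta_1\times\Theta_2$.
\end{definition}

Up to an additive constant, these are the two contrasts in Definition 1 of \citet{DS}. They have no free parameter in common, so $\hat\theta_n=(\hat\varphi_n,\hat\sigma_n,\hat\psi_n)$ minimizes $\ell_n=\sum_{j=0}^p\ell_{n,j}$ over $\Theta$. Put
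\[
e_j(x;\theta)=\frac{m_j(x;\theta)-m_j(x;\theta_0)}{s_j(x;\theta_0)^{1/2}},\qquad
w_j(x;\theta)=\frac{s_j(x;\theta_0)}{s_j(x;\theta)} .
\]
Then \eqref{scalar}, with $\mu=\kappa_je_j$, gives
\begin{equation}\label{identity}
\ell_n(\theta)-\ell_n(\theta_0)=n\sum_{j=0}^p\big\{\kappa_j^2M_j(\theta)+S_j(\theta)\big\},
\end{equation}
where, with $e_j$ and $w_j$ evaluated at $(X_i;\theta)$,
\[
M_j=\frac1n\sum_i\Big\{w_je_j^2-\frac2{\kappa_j}w_je_jz_{ij}\Big\},\qquad
S_j=\frac1n\sum_i\big\{w_j-1-\log w_j+(w_j-1)(z_{ij}^2-1)\big\}.
\]
Both results below are consequences of this identity.

\subsection{Theoretical properties of the contrast estimators}

\begin{prop}\label{prop:consistency}
Assume (C1)--(C4). If $\Delta\to0$ and $n\Delta\to\infty$, then $\hat\theta_n\toP\theta_0$.
\end{prop}

With all functions evaluated at $\theta_0$, define $I=\diag(I_\varphi,I_\sigma,I_\psi)$ by
\begin{gather*}
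I_\varphi=\nu\big((\partial_\varphi A)^T(\Gamma\Gamma^T)^{-1}\partial_\varphi A\big),\qquad
I_\sigma=\frac12\sum_{j\ge1}\nu\big((\partial_\sigma\log\Gamma_j^2)^T\,\partial_\sigma\log\Gamma_j^2\big),\\
I_\psi=3\,\nu\left(\frac{(\partial_\psi a)^T\partial_\psi a}{\partial_ua\,\Gamma\Gamma^T(\partial_ua)^T}\right),
\end{gather*}
and let
\[
\Sigma=\begin{pmatrix}I_\varphi&0&H^T\\0&I_\sigma&0\\H&0&I_\psi\end{pmatrix},\qquad
H=\nu\left(\frac{(\partial_\psi a)^T\,\partial_ua\,\partial_\varphi A}{2s_0}\right).
\]

\begin{theorem}\label{thm:normality}
Assume (C1)--(C4), that $\theta_0$ is interior to $\Theta$ and that $I$ is invertible. If $n\Delta\to\infty$ and $n\Delta^2\to0$, then
\begin{align*}
\sqrt{n\Delta}\,(\hat\varphi_n-\varphi_0)&\toD\cN(0,I_\varphi^{-1}),\\
\sqrt n\,(\hat\sigma_n-\sigma_0)&\toD\cN(0,I_\sigma^{-1}),\\
\sqrt{n/\Delta}\,(\hat\psi_n-\psi_0)&\toD\cN(0,I_\psi^{-1}).
\end{align*}
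The convergence holds jointly, with limit $\cN(0,I^{-1}\Sigma I^{-1})$.
\end{theorem}

These statements contain Propositions 2--3 and Theorems 1--2 of \citet{DS}, without their restriction on the form of $a$. To treat one of the two estimators alone, omit the coordinates and parameter blocks of the other from the proofs. The corresponding parts of (C1), (C4) and the invertibility of $I$ are then not needed.

The variance of $\hat\sigma_n$ displayed in their Theorem 1 is misprinted. For $\Gamma=\sigma$ it does not depend on $\sigma_0$, whereas the correct value is $\sigma_0^2/2$. The matrices in their proof give $2/\nu\big((\partial_\sigma\Gamma^2/\Gamma^2)^2\big)$, which is our $I_\sigma^{-1}$.

\section{Supplementary material: Proofs of Propositions \ref{prop:moments} and \ref{prop:consistency} and Theorem \ref{thm:normality}}\label{sec:proofs}

Fix a closed ball $\Ball\supset\Theta$. We may assume that $m_j$ and $s_j$ are defined for all $\theta\in\Ball$. Indeed, replace them by $\chi m_j$ and $\chi s_j+1-\chi$, where $0\le\chi\le1$ is a smooth cut-off in the blocks on which the function depends, equal to $1$ on $\Theta$.

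Besides It\^o calculus we use three textbook results.
\begin{itemize}
\item \emph{Burkholder's inequalities}, combined with Minkowski's \citep[Theorem 2.10]{HH}, \citep[Section IV.4]{RY}. For $q\ge2$, martingale differences $Y_i$ and a progressive process $\phi$,
\[
\Big\|\sum_iY_i\Big\|_q^2\le C_q\sum_i\|Y_i\|_q^2,\qquad
\Big\|\int\phi_t\,dW_t\Big\|_q^2\le C_q\int\|\phi_t\|_q^2\,dt .
\]
\item \emph{Morrey's inequality} \citep[Section 5.6.2]{Evans}. For $T\in C^1(\Ball)$,
\[
[T]:=\sup_\theta|T(\theta)|+\sup_{\theta\ne\theta'}\frac{|T(\theta)-T(\theta')|}{|\theta-\theta'|^{1/2}}
\le C\Big(\int_\Ball\big(|T|^{2d}+|\nabla T|^{2d}\big)\,d\theta\Big)^{1/(2d)}.
\]
\item \emph{The martingale central limit theorem} \citep[Corollary 3.1 and the remarks after it]{HH}. Suppose that for each $n$ the vectors $Y_i$ are martingale differences, with fourth moments bounded in $i$ and $n$, and that $n^{-1}\sum_i\E_i(Y_iY_i^T)$ tends in probability to a constant matrix $\Sigma$. Then $n^{-1/2}\sum_iY_i\toD\cN(0,\Sigma)$.
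\end{itemize}

\subsection{Technical lemma}

Call $f(x;\theta)$ \emph{regular} if it is a polynomial in $\sqrt\Delta$ whose coefficients, together with their derivatives $\partial_x$, $\partial_x^2$ and $\nabla$, are continuous and have polynomial growth on $\mathcal X\times\Ball$. Write $f^\circ$ for its value at $\Delta=0$. Sums and products of regular functions are regular. By (C1)--(C2), so are $e_j$, $w_j$, $1/w_j$, $\log w_j$, $s_j^{\pm1/2}$, $\nabla e_j$ and $\nabla w_j$.

For regular $f$, fixed $\theta$ and $t\in[t_i,t_{i+1}]$, It\^o's formula $df(X_t)=L_{\theta_0}f\,dt+\partial_uf\,\Gamma\,dW_t$, Burkholder's inequality and (C3) give
\begin{equation}\label{increments}
f(X_t)-f(X_i)=\cO(\Delta^{1/2}),\qquad\E_if(X_t)-f(X_i)=\cO(\Delta).
\end{equation}

\begin{lemma}\label{lem:sums}
Let $f$ be regular.
\begin{enumerate}
\item[(a)] $n^{-1}\sum_if(X_i;\theta)\toP\nu(f^\circ(\cdot;\theta))$ uniformly on $\Ball$, and the limit is continuous in $\theta$.
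\item[(b)] Let $\zeta_i$ be $\cF_{t_{i+1}}$-measurable, with $\zeta_i=\cO(\alpha_n)$ and $\E_i\zeta_i=\cO(\Delta)$. Then $T_n(\theta)=n^{-1/2}\sum_if(X_i;\theta)\zeta_i$ satisfies $[T_n]=O_P(\alpha_n+\sqrt n\,\Delta)$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:sums}.}
(a) For fixed $\theta$, \eqref{increments} shows that the average equals $(n\Delta)^{-1}\int_0^{n\Delta}f^\circ(X_t;\theta)dt+\cO(\Delta^{1/2})$, so it converges by (C3). Since $\nabla f$ has polynomial growth, the averages are Lipschitz in $\theta$ with constants $O_P(1)$, and the limit is Lipschitz. Convergence on finite nets of $\Ball$ therefore implies uniform convergence.

(b) Write $\zeta_i=(\zeta_i-\E_i\zeta_i)+\E_i\zeta_i$. Burkholder's inequality for the first part and the triangle inequality for the second give
\[
\|T_n(\theta)\|_{2d}+\|\nabla T_n(\theta)\|_{2d}\le C(\alpha_n+\sqrt n\,\Delta),\qquad\theta\in\Ball .
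\]
Raise this to the power $2d$, integrate over $\Ball$ and apply Morrey's inequality. $\hfill\Box$

\subsection{Proof of the moment bounds, Proposition \ref{prop:moments}}

All functions are taken at $\theta_0$ and all integrals over $[t_i,t_{i+1}]$. The equation for $U^j$, and It\^o's formula for $(t_{i+1}-t)a(X_t)$, give
\begin{align*}
U^j_{i+1}-U^j_i&=\int A_j(X_t)\,dt+\int g_j(X_t)\,dW_t,\\
V_{i+1}-V_i&=\Delta a(X_i)+\int(t_{i+1}-t)\,L_{\theta_0}a(X_t)\,dt+\sqrt3\int(t_{i+1}-t)\,g_0(X_t)\,dW_t .
\end{align*}
By \eqref{increments}, the terms other than the stochastic integral equal $\Delta m_j(X_i)+\cO(\Delta^{3/2})$ in the first line and $\Delta m_0(X_i)+\cO(\Delta^{5/2})$ in the second. Dividing by $\Delta^{1/2}$ and $\Delta^{3/2}$ respectively, we get for every $j$
\[
s_j(X_i)^{1/2}z_{ij}=N_j+\cO(\Delta),\qquad N_j=\int\lambda_j(t)\,g_j(X_t)\,dW_t,
\]
where $\lambda_0(t)=\sqrt3\,\Delta^{-3/2}(t_{i+1}-t)$ and $\lambda_j(t)=\Delta^{-1/2}$ for $j\ge1$. In each case $\int\lambda_j^2dt=1$. Hence $N_j=\cO(1)$, $\E_iN_j=0$ and, by \eqref{increments},
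\[
\E_iN_j^2=\int\lambda_j(t)^2\,\E_is_j(X_t)\,dt=s_j(X_i)+\cO(\Delta).
\]
As $1/s_j(X_i)=\cO(1)$, the first two bounds follow.

Let $\xi_{ij}=s_j(X_i)^{-1/2}g_j(X_i)\int\lambda_j\,dW$. The third bound follows from Burkholder's inequality, since $g_j(X_t)-g_j(X_i)=\cO(\Delta^{1/2})$. Given $\cF_{t_i}$, the $\xi_{ij}$ are jointly centred Gaussian, with covariances $(s_js_k)^{-1/2}g_jg_k^T\int\lambda_j\lambda_kdt$. These have the stated values, because $\Gamma$ is diagonal and, for $j\ge1$, $g_0g_j^T=s_j\,\partial_{u_j}a/\sqrt3$ and $\int\lambda_0\lambda_jdt=\sqrt3/2$. $\hfill\Box$

\medskip
In particular, Lemma \ref{lem:sums}(b) applies with $\alpha_n=1$ to $\zeta_i=z_{ij}$ and to $\zeta_i=z_{ij}^2-1$.

\subsection{Proof of consistency of $\hat\theta_n$, Proposition \ref{prop:consistency}}

By Lemma \ref{lem:sums}(b) and $\kappa_j\ge\sqrt\Delta$, the parts of $M_j$ and $S_j$ that contain $z_{ij}$ are $O_P((n\Delta)^{-1/2}+\Delta^{1/2})=o_P(1)$, uniformly in $\theta$. The other parts converge by Lemma \ref{lem:sums}(a). Thus \eqref{identity} reads
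\[
\ell_n(\theta)-\ell_n(\theta_0)=\sum_{k=1}^3r_k^2K_{n,k}(\theta),\qquad(r_1^2,r_2^2,r_3^2)=(n\Delta,\,n,\,n/\Delta),
\]
where, uniformly on $\Theta$,
\begin{align*}
K_{n,1}&=\textstyle\sum_{j\ge1}M_j&&\toP\quad K_1=\textstyle\sum_{j\ge1}\nu\big((A_j(\cdot;\varphi)-A_j(\cdot;\varphi_0))^2/s_j(\cdot;\theta)\big),\\
K_{n,2}&=\textstyle\sum_{j\ge1}S_j&&\toP\quad K_2=\textstyle\sum_{j\ge1}\nu(w_j-1-\log w_j),\\
K_{n,3}&=M_0+\Delta S_0&&\toP\quad K_3=\nu\big((a(\cdot;\psi)-a(\cdot;\psi_0))^2/s_0(\cdot;\theta)\big).
\end{align*}
Each $K_k$ is continuous and non-negative. By (C4), it vanishes exactly when $\theta^k=\theta_0^k$.

Fix $k$, and let $\tilde\theta_n\in\Theta$ be $\hat\theta_n$ with blocks $1,\ldots,k$ replaced by their true values. In $\ell_n(\hat\theta_n)-\ell_n(\tilde\theta_n)$ the terms of index above $k$ cancel, because $K_{n,2}$ depends only on $\sigma$ and $K_{n,3}$ only on $\psi$. The terms of index below $k$ are $o_P(r_k^2)$. Therefore
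\[
0\ge r_k^{-2}\big\{\ell_n(\hat\theta_n)-\ell_n(\tilde\theta_n)\big\}=K_k(\hat\theta_n)+o_P(1).
\]
For every $\varepsilon>0$, $K_k$ is bounded away from zero on the compact set $\{\theta\in\Theta:|\theta^k-\theta_0^k|\ge\varepsilon\}$. Hence $\hat\theta_n^k\toP\theta_0^k$. $\hfill\Box$

\subsection{Proof of the asymptotic normality of $\hat\theta_n$, Theorem \ref{thm:normality}}

\paragraph{Factoring the contrast.}
Let $D$ be the diagonal matrix that multiplies the three blocks by $\Delta^{-1/2}$, $1$ and $\Delta^{1/2}$. Define the rescaled parameter $h$ by $\theta-\theta_0=n^{-1/2}Dh$, so that its blocks are $r_k(\theta^k-\theta_0^k)$. Write $\bar\nabla f(\theta)=\int_0^1\nabla f(\theta_0+t(\theta-\theta_0))\,dt$. Since $e_j=0$ and $w_j=1$ at $\theta_0$,
\[
\kappa_je_j=\frac{F_j^Th}{\sqrt n},\qquad1-w_j=\frac{G_j^Th}{\sqrt n},\qquad\mbox{where}\quad
F_j=\kappa_jD\,\bar\nabla e_j,\quad G_j=-D\,\bar\nabla w_j .
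\]
No negative power of $\Delta$ occurs in $F_j$ or $G_j$, because $e_0$ depends only on $\psi$ and no $w_j$ depends on $\varphi$. So both are regular. This is where the three rates come from. Next,
\[
w-1-\log w=(w-1)^2\rho(w),\qquad\rho(w)=\int_0^1\frac{t\,dt}{1-t+tw} .
\]
Here $\rho(1)=\frac12$ and $|\rho^{(k)}(w)|\le k!\max(1,1/w)^{k+1}$, so $\rho(w_j)$ is regular too. Substitution in \eqref{identity} gives the exact formula
\begin{equation}\label{quadratic}
\ell_n(\theta)-\ell_n(\theta_0)=h^TJ_n(\theta)h-2h^TZ_n(\theta),
\end{equation}
where, with all functions evaluated at $(X_i;\theta)$,
\[
J_n=\frac1n\sum_{i,j}\big\{w_jF_jF_j^T+\rho(w_j)G_jG_j^T\big\},\qquad
Z_n=\frac1{\sqrt n}\sum_{i,j}\big\{w_jF_jz_{ij}+\tfrac12G_j(z_{ij}^2-1)\big\}.
\]
By Lemma \ref{lem:sums} and $n\Delta^2\to0$, we have $[Z_n]=O_P(1)$, and $J_n$ converges uniformly in probability to a continuous limit $J$. At $\theta=\theta_0$,
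\begin{equation}\label{values}
F_j^\circ=s_j^{-1/2}\,\nabla b_j\quad(j\ge0),\qquad G_0^\circ=0,\qquad G_j^\circ=\nabla\log s_j\quad(j\ge1),
\end{equation}
so that $J(\theta_0)=\sum_j\nu(F_j^\circ F_j^{\circ T}+\frac12G_j^\circ G_j^{\circ T})=I$.

\paragraph{The limit of $Z_n(\theta_0)$.}
Write $Z_n(\theta_0)=n^{-1/2}\sum_iY_i$ and, with functions evaluated at $(X_i;\theta_0)$, put
\[
Y_i^\circ=\sum_j\big\{F_j^\circ\xi_{ij}+\tfrac12G_j^\circ(\xi_{ij}^2-1)\big\}.
\]
These are martingale differences with bounded fourth moments. By Proposition \ref{prop:moments}, $Y_i-Y_i^\circ=\cO(\Delta^{1/2})$ and $\E_i(Y_i-Y_i^\circ)=\E_iY_i=\cO(\Delta)$. Lemma \ref{lem:sums}(b) with $f=1$ then gives $Z_n(\theta_0)=n^{-1/2}\sum_iY_i^\circ+o_P(1)$. Odd Gaussian moments vanish and $G_0^\circ=0$, so
\[
\E_i(Y_i^\circ Y_i^{\circ T})=\sum_j\big(F_j^\circ F_j^{\circ T}+\tfrac12G_j^\circ G_j^{\circ T}\big)+\sum_{j\ge1}c_j\big(F_0^\circ F_j^{\circ T}+F_j^\circ F_0^{\circ T}\big).
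\]
By Lemma \ref{lem:sums}(a) and \eqref{values}, the average over $i$ tends to $\Sigma$. Hence $Z_n(\theta_0)\toD\cN(0,\Sigma)$.

\paragraph{Completing the square.}
Put $h^*=I^{-1}Z_n(\theta_0)=O_P(1)$ and $|h|_I^2=h^TIh$. Let $\theta_n\toP\theta_0$ be any random sequence, with rescaled value $h_n$. Then $J_n(\theta_n)\toP I$, and $|Z_n(\theta_n)-Z_n(\theta_0)|\le[Z_n]\,|\theta_n-\theta_0|^{1/2}\toP0$. Thus \eqref{quadratic} becomes
\[
\ell_n(\theta_n)-\ell_n(\theta_0)=|h_n-h^*|_I^2-|h^*|_I^2+o_P(1)\big(1+|h_n-h^*|^2\big).
\]
This applies to $\hat\theta_n$, with rescaled value $\hat h_n$, by Proposition \ref{prop:consistency}. It also applies to $\theta^*=\theta_0+n^{-1/2}Dh^*$, which tends to the interior point $\theta_0$ because $n\Delta\to\infty$. With probability tending to one, $\theta^*\in\Theta$ and hence $\ell_n(\hat\theta_n)\le\ell_n(\theta^*)$, that is,
\[
|\hat h_n-h^*|_I^2\le o_P(1)\big(1+|\hat h_n-h^*|^2\big).
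\]
Since $I$ is positive definite, $\hat h_n-h^*\toP0$. Therefore $\hat h_n\toD\cN(0,I^{-1}\Sigma I^{-1})$, and the diagonal blocks of this covariance matrix are $I_\varphi^{-1}$, $I_\sigma^{-1}$ and $I_\psi^{-1}$. $\hfill\Box$

\begin{thebibliography}{99}

\bibitem[Ditlevsen and Samson(2019)]{DS}
Ditlevsen, S. and Samson, A. (2019) Hypoelliptic diffusions: filtering and inference from complete and partial observations. \emph{J. R. Statist. Soc.} B, \textbf{81}, 361--384. arXiv:1707.04235.

\bibitem[Evans(2010)]{Evans}
Evans, L. C. (2010) \emph{Partial Differential Equations}, 2nd edn. American Mathematical Society.

\bibitem[Gloter and Yoshida(2020)]{GY20}
Gloter, A. and Yoshida, N. (2020) Adaptive and non-adaptive estimation for degenerate diffusion processes. arXiv:2002.10164.

\bibitem[Gloter and Yoshida(2024)]{GY24}
Gloter, A. and Yoshida, N. (2024) Quasi-likelihood analysis for adaptive estimation of a degenerate diffusion process. arXiv:2402.15256.

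\bibitem[Hall and Heyde(1980)]{HH}
Hall, P. and Heyde, C. C. (1980) \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Iguchi and Beskos(2023)]{IB}
Iguchi, Y. and Beskos, A. (2023) Parameter inference for hypo-elliptic diffusions under a weak design condition. arXiv:2312.04444.

\bibitem[Kessler(1997)]{Kessler}
Kessler, M. (1997) Estimation of an ergodic diffusion from discrete observations. \emph{Scand. J. Statist.}, \textbf{24}, 211--229.

\bibitem[Melnykova(2018)]{Mel}
Melnykova, A. (2018) Parametric inference for hypoelliptic ergodic diffusions with full observations. arXiv:1802.02943.

\bibitem[Pokern et~al.(2009)]{PSW}
Pokern, Y., Stuart, A. M. and Wiberg, P. (2009) Parameter estimation for partially observed hypoelliptic diffusions. \emph{J. R. Statist. Soc.} B, \textbf{71}, 49--73.

\bibitem[Pollard(1984)]{Pol}
Pollard, D. (1984) \emph{Convergence of Stochastic Processes}. Springer.

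\bibitem[Radchenko(2008)]{Rad}
Radchenko, P. (2008) Mixed-rates asymptotics. \emph{Ann. Statist.}, \textbf{36}, 287--309.

\bibitem[Revuz and Yor(1999)]{RY}
Revuz, D. and Yor, M. (1999) \emph{Continuous Martingales and Brownian Motion}, 3rd edn. Springer.

\bibitem[Samson and Thieullen(2012)]{ST}
Samson, A. and Thieullen, M. (2012) A contrast estimator for completely or partially observed hypoelliptic diffusion. \emph{Stoch. Process. Appl.}, \textbf{122}, 2521--2552.

\bibitem[Uchida et~al.(2026)]{UYY}
Uchida, M., Yano, S. and Yoshida, N. (2026) Quasi-likelihood analysis for adaptive estimation of a degenerate diffusion process under relaxed balance conditions. arXiv:2612.41249.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A. W. (1998) \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Yoshida(2021)]{Yos}
Yoshida, N. (2021) Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. arXiv:2102.12460.

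\end{thebibliography}

\end{document}
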